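\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\ob}{\mathfrak{a}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\LG}{LG}
\DeclareMathOperator{\Fl}{Fl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Local minima of the invariant subspace function\\
on Gra{\ss}mann and flag manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The function $\|(I-P)AP\|^2$ vanishes exactly at the orthogonal projectors
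onto invariant subspaces of $A$. It is determined in which dimensions, over
the complex numbers, it can have any other local minimum. On Gra{\ss}mann
manifolds this never happens, whatever the Jordan structure of $A$. For
Hamiltonian matrices on the Lagrange Gra{\ss}mann manifold of $\C^{2n}$, such
minima occur if and only if $n\ge2$. For the corresponding function on complete
flags in $\C^n$, which measures the distance from a Schur form, they occur if
and only if $n\ge8$. The Lagrangian and flag results rest on a criterion for
local minimality that does not involve the metric.

\medskip\noindent
\textbf{Keywords} invariant subspace $\cdot$ Gra{\ss}mann and Lagrange
Gra{\ss}mann manifold $\cdot$ Schur form $\cdot$ local minimum $\cdot$
Springer fibre

\noindent
\textbf{Mathematics Subject Classification} 15A18 $\cdot$ 65F15 $\cdot$ 14M15
$\cdot$ 90C26
\end{abstract}

\section{Introduction}

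Many eigenvalue computations can be posed as the minimization of a smooth
function on a compact homogeneous space. A descent method can be expected to
find only a local minimum, so it matters whether every local minimum solves
the original problem. For symmetric matrices and the Rayleigh quotient this is
classical, see the textbook \cite{HM}. For general matrices one minimizes a
residual instead, and much less is known.

U.~Helmke, K.~H\"uper and J.~Trumpf \cite{HHT} apply Newton's method to the
invariant subspace function $\|(I-P)AP\|^2$ on the real Gra{\ss}mannian. They
identify its global minima and obtain local quadratic convergence. They also
develop Newton's method on the Lagrange Gra{\ss}mannian, with a view to
algebraic Riccati equations. The analogous function for a complete chain of
subspaces is the squared norm of the strictly lower triangular part of
$\Theta^*A\Theta$, with $\Theta$ unitary. It is the quantity that Jacobi-like
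methods for the Schur form, such as that of G.~W.~Stewart \cite{St}, try to
annihilate. Gradient flows for such functions were proposed by M.~Chu
\cite{Chu}, and V.~Noferini and F.~Poloni \cite{NP} use a variant to compute
nearest stable matrices. For local convergence results see \cite{Me,BKS}.

The closest global results concern single eigenvectors. J.~Burke, A.~Lewis and
M.~Overton \cite{BLO} showed that $z\mapsto\sigma_{\min}(A-zI)$ has no local
minimum in $\C$ outside the spectrum. Recently E.~Shen
\cite[Theorem 2.2]{Sh} proved that, on complex projective space, the Hessian of
the squared residual has a negative eigenvalue at every critical point other
than an eigenline. We have not found in the literature a corresponding result
for all matrices and for subspaces of arbitrary dimension, Lagrangian subspaces
or flags.

Call a local minimum of a residual function \emph{spurious} if its value is
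positive. In this paper we ask on which of these manifolds spurious minima
exist. Over the real numbers a simple example produces them already on the
projective plane, so we work over $\C$. There the three families of manifolds
give three different answers. Gra{\ss}mannians carry no spurious minimum
(Theorem~\ref{thm:Gr}). The Lagrange Gra{\ss}mannian of $\C^{2n}$ carries one,
for a suitable Hamiltonian matrix, as soon as $n\ge2$ (Theorem~\ref{thm:LG}).
Our main result, Theorem~\ref{thm:Fl}, concerns flags: for every complex matrix
of size at most seven, every local minimum is a Schur form, and in each size
from eight on there is a matrix for which this is false.

We proceed in the following order. Section~\ref{sec:geo} describes the three
functions in a common way and reduces the question to one about the
perturbation of invariant subspaces. It follows that spurious minima are never
strict and occur only for a null set of matrices. Section~\ref{sec:two} treats
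the two types of Gra{\ss}mannians. Section~\ref{sec:flag} constructs the example
of size eight by a dimension count for varieties of invariant flags, and then
excludes all smaller examples by a pole placement argument.

\section{Geometry of the invariant subspace function}\label{sec:geo}

In this section we fix notation and derive a criterion for local minimality.
Throughout, $\|\cdot\|$ is the Frobenius norm, $e_1,e_2,\dots$ are the standard
basis vectors, and $S_k$ is the upper triangular nilpotent Jordan block of size
$k$. Dimensions are complex dimensions.

\subsection{Cost functions}

We identify a subspace with its orthogonal projector. On the Gra{\ss}mannian
\[
 \Gr_{m,n}=\{P\in\C^{n\times n}\mid P^*=P=P^2,\ \tr P=m\}
\]
a matrix $A$ in $\g=\C^{n\times n}$ defines the function
\begin{equation}\label{eq:f}
 f_A(P)=\|(I-P)AP\|^2 .
\end{equation}
Let $J=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$. On the
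Lagrange Gra{\ss}mannian
\[
 \LG_n=\{P\in\Gr_{n,2n}\mid P^\top JP=0\}
\]
we consider the restriction of \eqref{eq:f}, for $A$ in the space
$\g=\{A\mid A^\top J+JA=0\}$ of complex Hamiltonian matrices. The symplectic
form is bilinear here, so $\LG_n$ is the complexification of the manifold in
\cite{HHT}. Finally, $\Fl_n$ denotes the manifold of complete flags
$x=(V_1\subset\dots\subset V_n=\C^n)$, $\dim V_i=i$. If $\Theta$ is unitary and
its first $i$ columns span $V_i$ for every $i$, we put
\begin{equation}
 f_A(x)=\sum_{i>j}|(\Theta^*A\Theta)_{ij}|^2,\qquad A\in\g=\C^{n\times n}.
\end{equation}

Let $M$ be any of these manifolds, and let $G$ be the general linear or
symplectic group with Lie algebra $\g$. For $x\in M$ let $\p_x\subset\g$ be the
space of matrices that leave $x$ invariant. The unitary matrices in $G$ act
transitively on $M$. Moving $x$ to a coordinate subspace or flag, one sees that
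\begin{equation}\label{eq:dist}
 f_A(x)=\min\{\|A-B\|^2\mid B\in\p_x\}
\end{equation}
and that $\p_x$ has codimension $\dim M$ in $\g$. Hence the incidence set
\[
 \I=\{(x,B)\in M\times\g\mid B\in\p_x\}
\]
is a complex manifold of the same dimension as $\g$. In Lie theory it is known
as the Grothendieck--Springer space.

\subsection{The real case}

The following example explains the choice of field. Up to a shift and a
scaling, the matrix is that of J.~Demmel \cite{De}. Let
$A=S_3+\kappa S_3^2$. As $\kappa\to\infty$, the operator norm of
$\kappa^{-3}(\frac{\tau}{\kappa}I-A)^{-1}$ tends to $|\tau^{-2}+\tau^{-3}|$,
uniformly for $\tau\in[-3,-1]$. The limit takes the values
$\frac2{27},\frac4{27},0$ at $\tau=-3,-\frac32,-1$. For large $\kappa$, the
function $\sigma_{\min}(A-\lambda I)$ of the real variable $\lambda$ therefore
has a positive local minimum at some $\lambda_0$. A corresponding real unit
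singular vector $v_0$ satisfies
\[
 \|(A-\lambda I)v\|\ge\|(A-\lambda_0I)v_0\|>0
\]
for all real unit vectors $v$ and all real $\lambda$ near $\lambda_0$. Taking
$v=v_0$ gives $\lambda_0=v_0^\top Av_0$. Taking $\lambda=v^\top Av$ then shows
that $v_0v_0^\top$ is a spurious minimum on the real projective plane. The
argument applies to all real matrices near $A$, including those with three
distinct real eigenvalues.

\subsection{A criterion for local minima}

For $(x,B)\in\I$ we define the \emph{obstruction space} $\ob(x,B)$ as the
vector space of all $N\in\g$ for which there is a constant $C$ with
\begin{equation}\label{eq:ob}
 |\tr(N\Delta)|\le C\|\Delta\|^2
 \quad\text{for all $(x',B+\Delta)\in\I$ near $(x,B)$.}
\end{equation}
Thus a nonzero $N$ describes a direction in which $B$ cannot be moved without
losing all invariant subspaces or flags near $x$. The definition depends
neither on the norm nor on the choice of a (symplectic) basis.

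\begin{lemma}\label{lem:basic}
Let $N\in\ob(x,B)$.
\begin{enumerate}
\item[(a)] $N\in\ob(x',B)$ for every $B$-invariant $x'$ near $x$.
\item[(b)] $N^*$ is orthogonal to $\p_x$. Hence $N$ is strictly (block) upper
triangular with respect to $x$. Moreover, $BN=NB$.
\item[(c)] If $B$ is nonderogatory, then $N=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is clear. Taking $x'=x$ and $\Delta\in\p_x$ in \eqref{eq:ob} shows that
$\tr(N\Delta)=0$ on $\p_x$. The curve $(e^{tX}x,e^{tX}Be^{-tX})$ gives
$\tr([B,N]X)=0$ for all $X\in\g$, and $X=[B,N]^*$ yields (b).

A nonderogatory matrix has finitely many invariant subspaces. In that case
$(x,B)$ is isolated in its fibre under the projection $\I\to\g$. A holomorphic
map between manifolds of equal dimension is open at such a point, so every
small $\Delta\in\g$ occurs in \eqref{eq:ob}. This proves (c).
\end{proof}

The argument for (c) expresses the familiar stability of isolated invariant
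subspaces \cite{GLR}. We shall also use the curve criterion of
M.~Lejeune-Jalabert and B.~Teissier \cite{LT}: holomorphic germs
$h,g_1,\dots,g_k$ at a point $z$ of a complex manifold satisfy
$|h|\le C\max_j|g_j|$ near $z$, for some $C$, if and only if
\[
 \ord_0(h\circ\gamma)\ge\min_j\ord_0(g_j\circ\gamma)
\]
for every germ of a holomorphic curve $\gamma$ with $\gamma(0)=z$.

\begin{proposition}\label{prop:crit}
Let $(x,B)\in\I$.
\begin{enumerate}
\item[(a)] If $N^*\in\g$ is orthogonal to $\p_x$ and $x$ is a local minimum of
$f_{B+N^*}$, then $N\in\ob(x,B)$.
\item[(b)] If $N\in\ob(x,B)$ and $\varepsilon>0$ is small, then $x$ is a local
minimum of $f_{B+\varepsilon N^*}$, with value $\varepsilon^2\|N\|^2$.
\end{enumerate}
In particular, some $f_A$ has a spurious minimum on $M$ if and only if some
obstruction space is nonzero.
\end{proposition}

\begin{proof}
Let $A=B+\varepsilon N^*$ with $N^*\perp\p_x$, so that
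$f_A(x)=\varepsilon^2\|N\|^2$. For $(x',B+\Delta)\in\I$, formula \eqref{eq:dist}
gives
\begin{equation}\label{eq:compare}
 f_A(x')\le\|\varepsilon N^*-\Delta\|^2
 =f_A(x)-2\varepsilon\re\tr(N\Delta)+\|\Delta\|^2 .
\end{equation}
Equality holds if $B+\Delta$ is the orthogonal projection of $A$ onto $\p_{x'}$,
and this projection tends to $B$ as $x'\to x$. Hence (b) holds as soon as
$2\varepsilon C\le1$.

In (a) we have $\varepsilon=1$, and \eqref{eq:compare} implies
$2\re\tr(N\Delta)\le\|\Delta\|^2$ near $(x,B)$. Suppose that
$\tr(N\Delta)=ct^k+\dots$ with $c\ne0$ along a holomorphic curve in $\I$ through
$(x,B)$. Letting $t\to0$ on a ray where $ct^k>0$, we get $k\ge2\ord_0\Delta$.
The curve criterion, applied to the products of two entries of $\Delta$, gives
\eqref{eq:ob}.
\end{proof}

\begin{corollary}\label{cor:generic}
The matrices $A\in\g$ for which $f_A$ has a spurious minimum form a null set.
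No spurious minimum is strict.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:crit} and Lemma~\ref{lem:basic}, such a matrix is of
the form $B+N^*$, where $N$ is nilpotent and $B$ is a derogatory element of the
centralizer $\mathfrak z(N)\subset\g$. This centralizer also contains a
nonderogatory matrix. In $\C^{n\times n}$, add distinct scalars to the Jordan
blocks of $N$. In the Hamiltonian case, conjugate $N$ to
$\left[\begin{smallmatrix}0&I_r\oplus0\\0&0\end{smallmatrix}\right]$ and take
$N+\diag(F,-F^\top)$, where $F=\Omega\oplus\diag(1,\dots,n-r)$ and $\Omega$ is
real skew-symmetric with simple eigenvalues.

The matrices $N$ lie in finitely many $G$-orbits, each of dimension
$\dim\g-\dim\mathfrak z(N)$. So the pairs $(B,N)$ lie in finitely many varieties
of dimension less than $\dim\g$, and their images under $(B,N)\mapsto B+N^*$
are null sets. A strict spurious minimum of $f_A$ would give a spurious minimum
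for every matrix near $A$, which is now impossible.
\end{proof}

\section{Local minima on the two Gra{\ss}mannians}\label{sec:two}

\subsection{The Gra{\ss}mannian case}

Here second derivatives decide the question. As in Shen's proof for $m=1$
\cite{Sh}, we take a kernel vector of the linearized invariance equation and
adjust its phase. For general $m$ not every kernel vector will do, and
Lemma~\ref{lem:int} provides one that does.

\begin{theorem}\label{thm:Gr}
Let $A\in\C^{n\times n}$ and let $P\in\Gr_{m,n}$ be a critical point of $f_A$
with $f_A(P)>0$. Then the Hessian of $f_A$ at $P$ has a negative eigenvalue. In
particular, $f_A$ has no spurious minimum.
\end{theorem}

\begin{proof}
We may assume $P=I_m\oplus0$. Partition $A$ accordingly, and put
$N=A_{21}^*\ne0$ and $LZ=A_{22}Z-ZA_{11}$. At the column span of
$\left[\begin{smallmatrix}I\\Z\end{smallmatrix}\right]$ the value of $f_A$ is
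\begin{multline}\label{eq:expand}
 \bigl\|(I+ZZ^*)^{-1/2}(A_{21}+LZ-ZA_{12}Z)(I+Z^*Z)^{-1/2}\bigr\|^2\\
 =\|N\|^2+2\re\tr(N\,LZ)+q(Z)+O(\|Z\|^3),
\end{multline}
where
\[
 q(Z)=\|LZ\|^2-\|NZ\|^2-\|ZN\|^2-2\re\tr(NZA_{12}Z).
\]
Since $P$ is critical, the linear term vanishes, that is, $A_{11}N=NA_{22}$.
If $LZ=0$, then
\[
 q(Z)+q(\mathrm iZ)=-2\bigl(\|NZ\|^2+\|ZN\|^2\bigr).
\]
By the next lemma, $Z$ can be chosen so that this is negative.
\end{proof}

\begin{lemma}\label{lem:int}
Let $S,T$ be square complex matrices and let $SN=NT$ with $N\ne0$. Then there is
a matrix $Z$ with $TZ=ZS$ such that $NZ\ne0$ or $ZN\ne0$.
\end{lemma}

\begin{proof}
Choose a generalized eigenspace of $T$ on which $N$ does not vanish. It is
mapped by $N$ into the generalized eigenspace of $S$ for the same eigenvalue.
Restricting to these spaces, and extending $Z$ by zero on the other generalized
eigenspaces, we may assume after a shift that $S$ and $T$ are nilpotent. Let $a$
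and $b$ be the sizes of their largest Jordan blocks.

If $a\le b$, choose a Jordan block of $S$ in which some vector of $\im N$ has a
nonzero component. Let $Z$ project onto this block and embed it into a largest
block of $T$. Then $ZN\ne0$. If $a>b$, choose a block of $T$ on which $N$ does
not vanish. Let $Z$ map a largest block of $S$ onto it and annihilate the other
blocks. Then $NZ\ne0$.
\end{proof}

\begin{corollary}
For every $A\in\C^{n\times n}$, the negative gradient flow of $f_A$ on
$\Gr_{m,n}$ converges from almost every initial point to an invariant subspace.
\end{corollary}

\begin{proof}
Gradient trajectories of a real analytic function on a compact manifold
converge \cite{Lo}. For a diffeomorphism, the points converging to fixed points
at which the derivative has spectral radius greater than one form a null set
\cite{Lee}. Apply this to the time-one map and use Theorem~\ref{thm:Gr}.
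\end{proof}

\subsection{The Lagrange Gra{\ss}mannian case}

On $\LG_n$ the matrix $Z$ in \eqref{eq:expand} has to be symmetric. This
restriction can remove every direction of descent.

\begin{theorem}\label{thm:LG}
There is a Hamiltonian matrix $A$ for which $f_A$ has a spurious minimum on
$\LG_n$ if and only if $n\ge2$. Explicitly, $P=I_n\oplus0$ is a spurious minimum
for
\[
 A=\begin{bmatrix}F&0\\ \varepsilon e_1e_1^\top&-F^\top\end{bmatrix},
 \qquad F=S_2\oplus I_{n-2},
\]
whenever $\varepsilon>0$ is small.
\end{theorem}

\begin{proof}
Since $\LG_1=\Gr_{1,2}$, the case $n=1$ is covered by Theorem~\ref{thm:Gr}. For
$n\ge2$ let $B=\diag(F,-F^\top)$ and
$N=\left[\begin{smallmatrix}0&e_1e_1^\top\\0&0\end{smallmatrix}\right]$. A
Lagrangian subspace near $P$ is the column span of
$\left[\begin{smallmatrix}I\\Z\end{smallmatrix}\right]$ with $Z=(z_{ij})$ small
and symmetric. It is invariant under $B+\Delta$ if and only if, in terms of the
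$n\times n$ blocks of $\Delta$,
\begin{equation}\label{eq:ric}
 ZF+F^\top Z=\Delta_{21}+\Delta_{22}Z-Z\Delta_{11}-Z\Delta_{12}Z .
\end{equation}
The entries $(1,2)$, $(2,2)$ and $(1,j)$, $j\ge3$, of the left side are
$z_{11}$, $2z_{12}$ and $z_{1j}$. Hence
$\|e_1^\top Z\|=\|Ze_1\|=O(\|\Delta\|)$. The entry $(1,1)$ of the left side is
zero, so that
\[
 \tr(N\Delta)=e_1^\top\Delta_{21}e_1
 =e_1^\top Z(\Delta_{11}+\Delta_{12}Z)e_1-e_1^\top\Delta_{22}Ze_1
 =O(\|\Delta\|^2).
\]
Thus $N\in\ob(P,B)$, and Proposition~\ref{prop:crit}(b) applies.
\end{proof}

For $n=2$ this is the Hamiltonian matrix of a Lyapunov equation for the double
integrator. The global minimum of $f_A$ is zero, attained at $0\oplus I_n$.

\section{Local minima on the flag manifold}\label{sec:flag}

We come to the Schur form. The two halves of the following theorem are proved
in Sections~\ref{sec:eight} and \ref{sec:seven}.

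\begin{theorem}\label{thm:Fl}
\begin{enumerate}
\item[(a)] Let $n\ge8$. For all small $\varepsilon>0$ and
\[
 A=\begin{bmatrix}0&1&0&0\\0&0&1&0\\0&0&0&1\\ \varepsilon&0&0&0\end{bmatrix}
 \oplus\begin{bmatrix}0&1\\0&0\end{bmatrix}
 \oplus\begin{bmatrix}0&1\\0&0\end{bmatrix}\oplus I_{n-8},
\]
the function $f_A$ has a local minimum on $\Fl_n$ with value $\varepsilon^2$.
\item[(b)] Let $n\le7$. For every $A\in\C^{n\times n}$, every local minimum of
$f_A$ on $\Fl_n$ is an $A$-invariant flag.
\end{enumerate}
\end{theorem}

\subsection{Spurious minima from dimension eight on}\label{sec:eight}

Let $B=S_4\oplus S_2\oplus S_2$, and decompose $\C^8$ into
\[
 W_1=\langle e_1\rangle,\quad W_2=\langle e_2,e_5,e_7\rangle,\quad
 W_3=\langle e_3,e_6,e_8\rangle,\quad W_4=\langle e_4\rangle .
\]
Let $\g_j$ be the space of matrices of \emph{degree} $j$, that is, those mapping
each $W_i$ into $W_{i+j}$ (which is zero unless $1\le i+j\le4$). Then
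$B\in\g_{-1}$. The flags that contain $W_1$, $W_1+W_2$ and $W_1+W_2+W_3$ form a
manifold $Y\cong\Fl_3\times\Fl_3$ of dimension six. For $y\in Y$,
\begin{equation}\label{eq:py}
 \p_y=\g_{-3}\oplus\g_{-2}\oplus\g_{-1}\oplus(\p_y\cap\g_0),
\end{equation}
so $y$ is $B$-invariant. Let $U=I+\g_1+\g_2+\g_3$ be the group of block lower
unitriangular matrices. By block $LU$-factorization, $(g,y)\mapsto gy$ is an
isomorphism of $U\times Y$ onto an open subset of $\Fl_8$.

For $g=I+g_1+g_2+g_3$ write $g^{-1}Bg=B+X_0+X_1+X_2+X_3$, with subscripts
denoting degrees. Multiplying by $g$ and comparing degrees gives
\begin{equation}\label{eq:X}
 X_0=[B,g_1],\quad X_1=[B,g_2]-g_1X_0,\quad X_2=[B,g_3]-g_1X_1-g_2X_0 .
\end{equation}

We need the dimension formula of N.~Spaltenstein \cite{Sp}: the complete flags
invariant under a nilpotent matrix with Jordan blocks of sizes
$p_1\ge p_2\ge\cdots$ form a variety of dimension $\sum_i(i-1)p_i$. For a general
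matrix these numbers are summed over the eigenvalues, because invariant flags
split along the generalized eigenspaces.

\begin{lemma}\label{lem:generic}
There is a dense open set $Y_0\subset Y$ such that, for $y\in Y_0$, the
conditions $X_0\in\p_y$ and $X_1=0$ imply $g_1=g_2=0$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of matrices in $B+\g_2+\g_3$ whose $(3,1)$-entry is
zero. It is the six-dimensional affine space of all matrices
\[
 H=B+e_4(c_0e_1+c_1e_2+a_1e_5+a_2e_7)^\top+(b_1e_6+b_2e_8)e_1^\top .
\]
We claim that
\[
 \Gamma=\{(H,g,y)\in\Sigma\times U\times Y\mid H\in\p_{gy}\}
\]
has dimension at most six. Let $s$ act on $\C^8$ as $H$. The resulting
$\C[s]$-module is generated by $e_4,e_6,e_8$, and the rows of
\[
 T(s)=\begin{bmatrix}s^4-c_1s-c_0&-b_1&-b_2\\-a_1&s^2&0\\-a_2&0&s^2\end{bmatrix}
\]
are relations among them. They generate all relations, as $\det T$ has degree
eight. So the Smith form of $T$ gives the Jordan structure of $H$. For $s\ne0$
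we have $\rk T(s)\ge2$. Nonzero eigenvalues thus have one Jordan block each and
contribute nothing to the dimension formula. For the eigenvalue zero there are
four cases, with $a=(a_1,a_2)$ and $b=(b_1,b_2)$.
\begin{center}
\begin{tabular}{lccc}
 case & dimension in $\Sigma$ & block sizes & dimension of flags\\ \hline
 $\rk T(0)=2$ & $6$ & $(p_1)$ & $0$\\
 $\rk T(0)=1$ & $4$ & $(p_1,p_2)$, $p_2\le2$ & $\le2$\\
 $T(0)=0$, $c_1\ne0$ & $1$ & $(2,2,1)$ & $4$\\
 $H=B$ & $0$ & $(4,2,2)$ & $6$
\end{tabular}
\end{center}
In the second case $a=0$ or $b=0$, and one of $c_0,a_i,b_i$ is nonzero. Up to
sign, the polynomials $a_is^2$, $b_is^2$ and $(s^4-c_1s-c_0)s^2$ are then
$2\times2$ minors of $T$. One of them vanishes to order exactly two, whence
$p_2\le2$. In each row the two dimensions add up to at most six, which proves
the claim.

For $t\in\C\setminus\{0\}$ let $D_t$ act on $W_i$ as multiplication by $t^i$.
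It fixes every $y\in Y$, and conjugation by $D_t$ multiplies $\g_j$ by $t^j$.
Therefore
\[
 (H,g,y)\mapsto(tD_tHD_t^{-1},\,D_tgD_t^{-1},\,y)
\]
preserves $\Gamma$, and every point with $g\ne I$ has an infinite orbit. All
nonempty fibres of the projection $\Gamma\cap\{g\ne I\}\to Y$ thus have positive
dimension. Its image is a constructible set of dimension at most five. Let $Y_0$
be the complement of the Zariski closure of this image.

Now let $y\in Y_0$, $X_0\in\p_y$ and $X_1=0$. These conditions do not involve
$g_3=\tau e_4e_1^\top$. For every $\tau$, the matrix
\[
 H=g(B+X_0)g^{-1}=B-g(X_2+X_3)g^{-1}\in B+\g_2+\g_3
\]
leaves $gy$ invariant. By \eqref{eq:X}, its part of degree two is
$g_2X_0-\tau(e_3e_1^\top-e_4e_2^\top)$. Hence $\tau$ can be chosen so that
$H\in\Sigma$. Then $(H,g,y)\in\Gamma$, and so $g=I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Fl}(a)]
Fix $y_0\in Y_0$. We show that $N=B^3=e_1e_4^\top$ lies in $\ob(y_0,B)$. The
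continuous function
\[
 \psi(g_1,g_2,y)=\operatorname{dist}(X_0,\p_y)^2+\|X_1\|
\]
satisfies $\psi(tg_1,t^2g_2,y)=t^2\psi(g_1,g_2,y)$ for $t>0$. By
Lemma~\ref{lem:generic} it is positive if $\|g_1\|^2+\|g_2\|=1$ and $y\in Y_0$.
By compactness there is a constant $\delta>0$ with $\psi\ge\delta\|g_1\|^2$ for
all $g_1,g_2$ and all $y$ near $y_0$.

Let $(gy,B+\Delta)\in\I$ be near $(y_0,B)$. Then
\begin{equation}\label{eq:conj}
 g^{-1}(B+\Delta)g=B+X_0+X_1+X_2+X_3+g^{-1}\Delta g\in\p_y .
\end{equation}
By \eqref{eq:py}, the parts of degree zero and one give $\psi=O(\|\Delta\|)$.
Thus $g_1$, and with it $X_0$, is $O(\|\Delta\|^{1/2})$. The matrix
\eqref{eq:conj} is block upper triangular with block diagonal part
$X_0+O(\|\Delta\|)$. Hence all eigenvalues of $B+\Delta$ are
$O(\|\Delta\|^{1/2})$, and
\[
 4\tr(B^3\Delta)=\tr\bigl((B+\Delta)^4\bigr)+O(\|\Delta\|^2)=O(\|\Delta\|^2).
\]
So $N\in\ob(y_0,B)$, and Proposition~\ref{prop:crit}(b) settles the case $n=8$.

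For $n>8$ extend $y_0$ to a flag $x$ in $\C^n$. It is invariant under
$\widehat B=B\oplus I_{n-8}$. Let $(x',\widehat B+\Delta)\in\I$ be near
$(x,\widehat B)$, and partition $\Delta$ like $\widehat B$. The eighth member of
$x'$ is the graph of a small matrix $Z$. Its invariance gives
$Z(I-B)=O(\|\Delta\|)$, so $Z=O(\|\Delta\|)$. Projection onto $\C^8$ carries the
first eight members of $x'$ to a flag near $y_0$ that is invariant under
$B+\Delta_{11}+\Delta_{12}Z$. By the case $n=8$ we get
$\tr(N\Delta_{11})=O(\|\Delta\|^2)$. Thus $N\oplus0\in\ob(x,\widehat B)$, and
Proposition~\ref{prop:crit}(b) applies again.
\end{proof}

\subsection{Dimensions up to seven}\label{sec:seven}

Let $n$ be the smallest number for which some pair $(x,B)$, with
$x=(V_i)\in\Fl_n$, has a nonzero obstruction space. By
Proposition~\ref{prop:crit} we have to prove $n\ge8$. Clearly $n\ge2$. Adding a
scalar to $B$ does not change $\ob(x,B)$. Passing to $B^\top$ and the flag of
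annihilators transposes it.

\subsubsection{Structure of a smallest example}

\begin{lemma}\label{lem:min}
After a scalar shift, $B$ is nilpotent. Its block sizes $p=p_1\ge p_2\ge\cdots$
satisfy $p_2\le p-2$, where $p_2=0$ if there is only one block. Moreover,
\[
 B^{p-1}\in\ob(x,B),\qquad V_1=\im B^{p-1},\qquad V_{n-1}=\ker B^{p-1}.
\]
\end{lemma}

\begin{proof}
Let $0\ne N\in\ob(x,B)$ and use a basis adapted to $x$. Consider perturbations
that keep $V_{n-1}$ fixed and alter only the leading $(n-1)\times(n-1)$ block of
$B$. They show that the leading block of $N$ lies in an obstruction space in
dimension $n-1$, so it vanishes. Keeping $V_1$ fixed, we see in the same way
that the trailing block vanishes. Since $N$ is strictly upper triangular, it is
a multiple of $e_1e_n^\top$. Thus $\im N=V_1$ and $\ker N=V_{n-1}$. By
Lemma~\ref{lem:basic}(a) this argument applies, with the same $N$, to all nearby
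invariant flags. Consequently,
\begin{equation}\label{eq:rigid}
 \text{all $B$-invariant flags near $x$ have the same $V_1$ and $V_{n-1}$.}
\end{equation}
Applying this to $(I+tX)x$ shows that every $X$ commuting with $B$ preserves
$V_1$ and $V_{n-1}$.

As $BN=NB$, the eigenvalues of $B$ on $V_1$ and on $\C^n/V_{n-1}$ agree. Shift
them to zero. Let $\Pi$ be the spectral projector for the eigenvalue zero, and
let $p$ be the largest size of a corresponding Jordan block. A nonzero vector of
$\ker B$ can be sent to any vector of $\im B^{p-1}\Pi$ by a matrix commuting
with $B$: project onto a Jordan block in which it has a nonzero component, and
embed this block into a suitable Jordan chain of length $p$. Hence
$\im B^{p-1}\Pi=V_1$. The same argument for $B^\top$ gives
$\ker B^{p-1}\Pi=V_{n-1}$. So $N$ is a multiple of $B^{p-1}\Pi$, and $p\ge2$
because $N$ is nilpotent.

Each $V_i$ is the sum of its intersections with $\im\Pi$ and $\ker\Pi$.
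Perturbing only the operator and the flag induced on $\im\Pi$, we find that the
restriction of $N$ to $\im\Pi$ is a nonzero obstruction. By minimality, $\Pi=I$.

Finally, $p_2<p$ because $B^{p-1}$ has rank one. If $p_2=p-1$, the restriction
of $B$ to $V_{n-1}$ has two blocks of size $p-1$, one of which contains $V_1$.
It then commutes with an endomorphism $X$ of $V_{n-1}$ that does not preserve
$V_1$. The subspaces $(I+tX)V_i$, $i<n$, contradict \eqref{eq:rigid}.
\end{proof}

\subsubsection{Perturbations with prescribed eigenvalues}

We now move the $p$ eigenvalues of the largest block to arbitrary small
positions, while keeping an invariant flag near $x$.

Write $\C^n=K\oplus K'$, where $K$ carries the largest Jordan block and $K'$ the
others. Identify $K$ with the polynomials in $s$ of degree less than $p$, on
which $B$ acts as multiplication by $s$ modulo $s^p$. Let
$K_d=\langle s^d,\dots,s^{p-1}\rangle$ for $0\le d\le p$. These are all the
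invariant subspaces of $K$, so $V_i\cap K=K_{d_i}$ for some $d_i$. By
Lemma~\ref{lem:min}, $V_{n-1}=K_1\oplus K'$.

Let $K_i'$ be the projection of $V_i$ onto $K'$ along $K$. Using a basis of $K'$
adapted to the chain $(K_i')$, choose a linear map $c:K'\to K$ such that
\begin{equation}\label{eq:Vi}
 V_i=K_{d_i}\oplus\{c(k)+k\mid k\in K_i'\}\qquad\text{for all }i .
\end{equation}
The case $i=n-1$ shows that $s$ divides every $c(k)$. Define polynomials of
degree at most $p$ by
\[
 r(k)=s\,c(k)-c(Bk),\qquad k\in K'.
\]
Since $V_i$ is invariant, $s^{d_i}$ divides $r(k)$ for $k\in K_i'$.

For $\mu\in\C^p$ put $\pi_d=(s-\mu_1)\cdots(s-\mu_d)$. Let $r_\mu(k)$ be obtained
from $r(k)$ by replacing each monomial $s^d$ by $\pi_d$. Then $\pi_{d_i}$
divides $r_\mu(k)$ for $k\in K_i'$. Define linear maps $c_\mu:K'\to K$ and
$\phi_\mu:K'\to\C$ by
\begin{equation}\label{eq:rec}
 s\,c_\mu(k)+\phi_\mu(k)=c_\mu(Bk)+r_\mu(k).
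\end{equation}
This is division by $s$ with remainder. It determines both maps recursively
along each Jordan chain, starting from the eigenvector. They depend polynomially
on $\mu$, and at $\mu=0$ they equal $c$ and $0$. Let $\sigma_j(\mu)$ denote the
elementary symmetric polynomials.

\begin{lemma}\label{lem:test}
There is a constant $C$ such that, for all small $\mu\in\C^p$,
\begin{equation}\label{eq:test}
 |\sigma_p(\mu)|\le C\Bigl(\sum_{j=1}^p|\sigma_j(\mu)|+\|\phi_\mu\|\Bigr)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Regard $\phi_\mu(k)$ as a constant polynomial. For $q\in K$ and $k\in K'$ set
\begin{align*}
 B_\mu(q+k)&=(sq\bmod\pi_p)+\phi_\mu(k)+Bk,\\
 V_i(\mu)&=\{q\in K\mid \pi_{d_i}\text{ divides }q\}
   \oplus\{c_\mu(k)+k\mid k\in K_i'\}.
\end{align*}
The $V_i(\mu)$ form a flag that tends to $x$ as $\mu\to0$. The first summand is
$B_\mu$-invariant. For $k\in K_i'$ we have $Bk\in K_i'$, and \eqref{eq:rec} gives
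\[
 B_\mu(c_\mu(k)+k)=(r_\mu(k)\bmod\pi_p)+c_\mu(Bk)+Bk\in V_i(\mu).
\]
So the flag is $B_\mu$-invariant. The difference $\Delta=B_\mu-B$ sends $s^{p-1}$
to $s^p-\pi_p$, annihilates the lower powers of $s$, and equals $\phi_\mu$ on
$K'$. Since $B^{p-1}(q+k)=q(0)s^{p-1}$, we obtain
$\tr(B^{p-1}\Delta)=-\pi_p(0)=\pm\sigma_p(\mu)$. Now use $B^{p-1}\in\ob(x,B)$.
\end{proof}

If $Bk=0$, then $r(k)=s\,c(k)$ and $\phi_\mu(k)=r_\mu(k)(0)$. Therefore
\begin{equation}\label{eq:ker}
 k\in K'\cap\ker B,\quad c(k)\in K_d,\quad d<p
 \quad\Longrightarrow\quad \phi_\mu(k)=O(|\mu_1\cdots\mu_{d+1}|).
\end{equation}

\subsubsection{Exclusion of the Jordan types}

\begin{proof}[Proof of Theorem~\ref{thm:Fl}(b)]
Suppose $n\le7$. By Lemma~\ref{lem:min}, either $p_2\le1$, or the block sizes are
$(4,2)$, $(4,2,1)$ or $(5,2)$. In each case we contradict \eqref{eq:test}. Below,
$t>0$ tends to zero.

\medskip\noindent
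\emph{Step 1: $p_2\le1$.} Let $\mu$ list the roots of
\begin{equation}\label{eq:poly}
 s^p-t^{p-1}s+t^{2p-3},
\end{equation}
beginning with one of least modulus. If $p=2$, then $K'=0$. If $p\ge3$, the
substitution $s=tz$ leads to $z^p-z+t^{p-3}=0$, so $\mu_1=O(t^{p-2})$ and
$\mu_2=O(t)$. Since $K'\subset\ker B$, we get $\phi_\mu=O(t^{p-1})$ from
\eqref{eq:ker} with $d=1$. In both cases \eqref{eq:test} says
$t^{2p-3}=O(t^{2p-2})$, which is false.

\medskip\noindent
\emph{Step 2: normalization of the other three types.} Now $K'$ has a basis
consisting of a chain $u_2\mapsto u_1\mapsto0$ and, for the type $(4,2,1)$, a
further vector $w\in\ker B$. Put $E=K_2\oplus(K'\cap\ker B)$, so that
$V_{n-1}=E\oplus\langle s,u_2\rangle$. We claim that we may assume
\begin{equation}\label{eq:norm}
 E\subset V_{n-2},\qquad s\notin V_{n-2}.
\end{equation}

As $B$ is nilpotent, $V_{n-2}\supset BV_{n-1}=K_2\oplus\langle u_1\rangle$. The
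first condition is thus equivalent to $\ker B\subset V_{n-2}$. It can fail only
for the type $(4,2,1)$, with $w\notin V_{n-2}$. In that event
\[
 V_2\subset B^{-1}(V_1)\cap V_{n-2}
 =(K_2\oplus\langle u_1,w\rangle)\cap V_{n-2}
 =K_2\oplus\langle u_1\rangle\subset\im B .
\]
The annihilator of $V_2$ then contains $\ker B^\top$. So the first condition
holds after passing to $B^\top$ and the flag of annihilators.

If the second condition fails, let $X$ be the endomorphism of $V_{n-1}$ with
$s\mapsto u_2$ and $s^2\mapsto u_1$ that vanishes on $K_3\oplus K'$. It commutes
with $B$ and preserves $E$. Replace $V_i$ by $(I+\eta X)V_i$ for $i<n$, with a
fixed small $\eta\ne0$, as Lemma~\ref{lem:basic}(a) permits. The new $V_{n-2}$ is
$E\oplus\langle s+\eta u_2\rangle$, and \eqref{eq:norm} holds.

Construct $c$ and $\phi_\mu$ for the normalized flag. For $k\in K'\cap\ker B$,
both $k$ and $c(k)+k$ lie in $V_{n-2}$, so $c(k)\in V_{n-2}\cap K=K_2$. By
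\eqref{eq:ker}, $\phi_\mu(k)=O(\|\mu\|^3)$ for these $k$. Furthermore, in
ascending powers of $s$,
\[
 r(u_1)=\alpha s^3+\cdots,\qquad r(u_2)=\beta s^2+\cdots
\]
for some $\alpha,\beta\in\C$. From \eqref{eq:rec} we obtain
\begin{equation}\label{eq:Q}
\begin{split}
 \phi_\mu(u_2)&=r_\mu(u_1)'(0)+r_\mu(u_2)(0)=Q(\mu)+O(\|\mu\|^3),\\
 Q(\mu)&=\alpha(\mu_1\mu_2+\mu_1\mu_3+\mu_2\mu_3)+\beta\mu_1\mu_2 .
\end{split}
\end{equation}
If $\sigma_1,\sigma_2$ and $Q$ vanish at $\nu\in\C^p$, the right side of
\eqref{eq:test} is $O(t^6)$ for $\mu=t\nu$. As $p\le5$, it follows that
\begin{equation}\label{eq:imply}
 \sigma_1(\nu)=\sigma_2(\nu)=Q(\nu)=0\quad\Longrightarrow\quad\sigma_p(\nu)=0 .
\end{equation}

\medskip\noindent
\emph{Step 3: the types $(4,2)$ and $(4,2,1)$.} The three homogeneous equations
in \eqref{eq:imply} have a solution $\nu\ne0$ in $\C^4$. Then $\sigma_4(\nu)=0$
and hence $\sigma_3(\nu)\ne0$. After scaling, $\nu$ lists the roots of $z^4-z$.
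These are simple, so the roots of $s^4-t^3s+t^5$ can be ordered as
$\mu=t\nu+O(t^2)$. Then $Q(\mu)=O(t^3)$ and $\phi_\mu=O(t^3)$. Now
\eqref{eq:test} says $t^5=O(t^6)$, which is false.

\medskip\noindent
\emph{Step 4: the type $(5,2)$.} Any $\nu_1,\nu_2,\nu_3$ can be completed to a
solution of $\sigma_1=\sigma_2=0$ in $\C^5$, by requiring
\[
 \nu_4+\nu_5=-(\nu_1+\nu_2+\nu_3),\qquad
 \nu_4\nu_5=h:=\sum_{1\le i\le j\le3}\nu_i\nu_j .
\]
By \eqref{eq:imply}, $\nu_1\nu_2\nu_3h$ vanishes on the zero set of $Q$ in
$\C^3$. So $Q\ne0$, and every irreducible factor of $Q$ divides
$\nu_1\nu_2\nu_3h$. The form $h$ has rank three and is therefore irreducible. It
is not a multiple of $Q$, which contains no squares. Hence $Q$ is a monomial,
and this forces $\alpha=0$ and $\beta\ne0$.

Now $c(u_1)\in K_3$, so $\phi_\mu(u_1)=O(\|\mu\|^4)$ by \eqref{eq:ker}. Also
\[
 \phi_\mu(u_2)=\beta\mu_1\mu_2+R(\mu)+O(\|\mu\|^4)
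\]
with a cubic form $R$. For $a\in\C$, the roots of $s^5-t^4s+at^6+t^7$ can be
ordered so that
\[
 \mu_1=at^2+O(t^3),\qquad
 (\mu_2,\dots,\mu_5)=t(1,\mathrm i,-1,-\mathrm i)+O(t^2).
\]
Choose $a=-R(0,1,\mathrm i,-1,-\mathrm i)/\beta$. Then $\phi_\mu=O(t^4)$, and
\eqref{eq:test} says $|at^6+t^7|=O(t^8)$. This is false for every $a$, and the
proof is complete.
\end{proof}

Step 3 indicates why the threshold is eight. For the type $(4,2,2)$, the second
block of size two contributes a second quadratic form. One is left with four
homogeneous equations in four unknowns, and these need not have a nonzero
solution.

\section{Conclusions}

Over the complex numbers, local minimization of the invariant subspace function
solves the invariant subspace problem on every Gra{\ss}mannian and for every
matrix. The same is true on $\LG_n$ only for $n=1$, and on $\Fl_n$ exactly for
$n\le7$. The spurious minima are not strict, and almost every perturbation of
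the matrix removes them. They nevertheless trap an open set of gradient
trajectories, since local minima of real analytic functions are Lyapunov stable
\cite{AK}. These statements concern the cost functions and their gradient flows.
They do not assert global convergence of the undamped Newton iteration of
\cite{HHT}.

\end{document}
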